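# Facet criteria for Boros–Hammer inequalities in a constrained quadratic 0-1 problem, and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $QP_{n,k}$ be the face of the Boolean quadric polytope on which $\sum x_i=k$ holds at every vertex. Faye and Trinh characterized its clique and cut facets and gave sufficient conditions for a hypermetric family. All these are Boros–Hammer inequalities, and we study that class with arbitrary integer weights. We obtain a necessary and sufficient facet condition, in closed form, when the weights contain a *ladder*: a sequence of exchanges of controlled growth that starts from the $k$ lightest variables and reaches the threshold of the inequality. The other weights are unrestricted. We also characterize the hypermetric facets in the range of $k$ treated by Faye and Trinh. With no assumption on the weights, the facet property is decidable in pseudo-polynomial time and is NP-complete. It is also NP-complete for the hypermetric inequalities of the cut cone.

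**Key words:** polytope, facet, cardinality constraint, hypermetric inequality, complexity.

## 1. Introduction and notations.

Minimizing a quadratic pseudo-Boolean function (qpBf) under the constraint $\sum x_i=k$ becomes a linear program once each product $x_ix_j$ is replaced by a variable $y_{ij}$. To describe its feasible region we use the following notations.

- $N=\{1,\dots,n\}$, and $k$ is an integer with $2\le k\le n-2$.
- $B_{n,k}$ is the set of 0-1 vectors with $k$ ones, identified with the $k$-subsets of $N$.
- $QP_n$ and $QP_{n,k}$ are the convex hulls of the points $(x,(x_ix_j)_{i<j})$, for $x\in\{0,1\}^n$ and $x\in B_{n,k}$ respectively.
- For a vector $b$ we write $bx=\sum b_ix_i$ and $b(X)=\sum_{i\in X}b_i$.

Given *weights* $b\in\mathbb Z^n$ and a *threshold* $\theta\in\mathbb Z$, the function
$$h(x)=(\theta-bx)(\theta-bx-1)$$
is non-negative on 0-1 vectors. The linearization of $h\ge0$ is the Boros–Hammer inequality [3], denoted $bh^{b,\theta}$. Its *roots* are the points $x\in B_{n,k}$ with $bx\in\{\theta-1,\theta\}$.

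For $QP_n$, subfamilies of facets were found by Padberg [12], Boros and Hammer [3] and Boissin [2]. The equivalent question for the hypermetric inequalities of the cut cone is treated by Deza and Laurent [7, Chapter 28], notably when almost all negative coefficients equal $-1$. Avis and Ito [1] note that no exact characterization is known. Related results concern the constraint $\sum x_i\le k$ [11, 14], the equicut polytope [6], inequalities with two classes of symmetric variables [8], and the case $k=3$ [5].

The closest work is that of Faye and Trinh [9]. They characterize the clique, cut and generalized cut facets of $QP_{n,k}$, whose weights take two or three consecutive values. For larger weights they consider a *hypermetric family*. In our notation it is given by a partition of $N$ into $S,R,T$ and integers $\alpha_i\ge1$, with
$$b_i=0\ (i\in S),\qquad b_i=1\ (i\in R),\qquad b_i=\alpha_i+1\ (i\in T),\qquad \theta=k. \tag{1}$$
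Their Proposition 4.4.1 says that (1) induces a facet if $\alpha_i\le|S|-2$ and $\alpha_i+3\le k\le|R|$ for all $i$, and $\alpha_i+\alpha_j\le\min(|S|,k-2)$ for all $i\ne j$.

We go further in three ways.

- Theorem.4.3.1 gives an exact closed-form condition for all weights that contain a suitable ladder. Gaps, unrepeated weights and exponentially large weights are allowed. The theorem also applies to inequalities (1) with $|R|=4$ and $k$ arbitrarily large.
- Propositions 4.1.1 and 4.2.1 assume $|S|,|R|\ge3$. The first characterizes the facets (1) with $k\le|R|$. The second extends the characterization of cut facets to any threshold and any third weight $\beta\ge2$ taken at least twice.
- Without any assumption, the facet property is decidable in pseudo-polynomial time, and in polynomial time for the whole family (1). In general it is NP-complete (Theorem.5.1). Hence, unless P = NP, no polynomially checkable conditions cover all weights.

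Recognizing facets among arbitrary inequalities is known to be hard for several polytopes [13], and so is separating the analogous split inequalities over $\mathbb Z^n$ [15]. Our problem is different, since the inequality is given and is always valid.

Section 2 collects the tools, and section 3 reduces the facet property to conditions on subsets of a cube. Section 4 gives the closed forms. Section 5 deals with complexity, and section 6 with $QP_n$ and the cut cone.

## 2. General results.

**a) Facets.** The polytope $QP_{n,k}$ has dimension $\binom n2-1$ [9, Proposition 3.1]. So the restrictions of the qpBf's to $B_{n,k}$ form a space $V$ of dimension $\binom n2$. On $B_{n,k}$ we have $k=\sum x_i$ and $(k-1)x_i=\sum_{j\ne i}x_ix_j$. The products $x_ix_j$, $i<j$, therefore form a basis of $V$.

The inequality $bh^{b,\theta}$ induces a facet if and only if $h\ne0$ in $V$ and every $f\in V$ vanishing on the roots is a multiple of $h$.

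**b) Operations.** The function $h\in V$ is unchanged by a *translation*, which adds an integer $c$ to each weight and $ck$ to $\theta$. It is also unchanged by the *reflection* $(b,\theta)\mapsto(-b,1-\theta)$. The *complement* $x_i\mapsto1-x_i$ shows that $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ if and only if $bh^{b,\,b(N)+1-\theta}$ induces a facet of $QP_{n,n-k}$.

**c) Determining sets.** A subset of a cube $\{0,1\}^J$ is *$g$-determining* if no non-zero multilinear polynomial of degree at most $g$ vanishes on it. Thus 0-determining means non-empty. The property passes to supersets and is preserved by complementing coordinates. The next lemma is the usual lifting argument (compare [7, Lemma 26.5.3]).

**Lemma.2.1.** *Let $Z\subseteq\{0,1\}^J\times\{0,1\}^{J'}$ and $y\in\{0,1\}^{J'}$. For $I\subseteq J'$, let $y^I$ be $y$ with the coordinates in $I$ flipped. If the fibre $\{z:(z,y^I)\in Z\}$ is $(g-|I|)$-determining whenever $|I|\le g$, then $Z$ is $g$-determining.*

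**Proof.** We may assume $y=0$. Write a polynomial of degree at most $g$ vanishing on $Z$ as $\sum_{I\subseteq J'}\varphi_I\prod_{i\in I}z_i$, where $\varphi_I$ depends on the coordinates in $J$ and has degree at most $g-|I|$. By induction on $|I|$, the polynomial $\varphi_I$ vanishes on the fibre over $y^I$, and so is zero. ∎

## 3. Some properties of the Boros–Hammer inequalities.

In this section $S$ is a set of $s\ge3$ indices of weight 0, and $R$ is a set of $r\ge3$ indices of weight 1. The other $t$ indices form $T$. Their weights are arbitrary, and may include 0 and 1.

### 3.1. A necessary condition.

**Lemma.3.1.** *We have $h\neq0$ in $V$. If $bh^{b,\theta}$ induces a facet, then for all $i\ne j$ the pair $(x_i,x_j)$ takes all four values on the roots.*

**Proof.** Let $f$ be the product of $x_i$ or $1-x_i$ with $x_j$ or $1-x_j$. Choose distinct $s_1,s_2\in S-\{i\}$, distinct $r_1,r_2\in R-\{i\}$, and a set $X$ of $k-2$ indices avoiding these four. Put
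$$D(f)=f(X+s_1+s_2)+f(X+r_1+r_2)-f(X+s_1+r_1)-f(X+s_2+r_2).$$
The functional $D$ vanishes on affine functions, and $x_i$ is constant on the four points. Hence $D(f)=0$, whereas $D(h)=2$. So $h\ne0$, and the non-zero function $f$ is not a multiple of $h$. In the case of a facet, $f$ cannot vanish on all roots. ∎

### 3.2. Reduction to a cube.

For $x\in B_{n,k}$ put $z_0=\theta-bx$, and $z_i=x_i$ for $i\in T$. Then $h=z_0(z_0-1)$. The numbers $u=x(S)$ and $w=x(R)$ are affine functions of $z$:
$$w=\theta-z_0-\sum_{i\in T}b_iz_i,\qquad u=k-w-\sum_{i\in T}z_i. \tag{2}$$
Using (2) for every $z$, define
$$Z_{a,c}=\{z\in\{0,1\}^{T\cup\{0\}}:\ a\le u\le s-a,\ \ c\le w\le r-c\}.$$
The roots are obtained by choosing $z\in Z_{0,0}$, then any $u$ indices of $S$ and any $w$ indices of $R$.

The following criterion combines the exchange arguments of [9] with the standard decomposition of $V$ under permutations.

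**Theorem.3.1.** *The inequality $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ if and only if $Z_{a,c}$ is $(2-a-c)$-determining for all integers $a,c\ge0$ with $a+c\le2$, $2a\le s$ and $2c\le r$.*

**Proof.** Let $V_0\subseteq V$ consist of the functions invariant under the permutations of $S$ and of $R$. The orbit sums of the products $x_ix_j$ form a basis of $V_0$, so $\dim V_0=\binom t2+2t+3$. Each orbit sum is a polynomial of degree at most 2 in $z$. A count then gives:

(∗) $h$ and the multilinear monomials in $z$ of degree at most 2 form a basis of $V_0$.

**Sufficiency.** Let $f=\sum f_{ij}x_ix_j$ vanish on the roots. Take distinct $i,j\in S$, and let $f'$ be $f$ with $x_i$ and $x_j$ exchanged. Then
$$f-f'=(x_i-x_j)L,\qquad L=\sum_{l\ne i,j}(f_{il}-f_{jl})x_l,$$
and $L$ vanishes on every root with $x_i\ne x_j$.

Suppose $s\geq4$ and take distinct $i',j'\in S-\{i,j\}$. As $Z_{2,0}\ne\emptyset$, some root has $x_i=x_{i'}=1$ and $x_j=x_{j'}=0$. Exchanging $i'$ and $j'$ shows that they have the same coefficient in $L$. So the coefficients of $L$ are constant on $S-\{i,j\}$, which is trivial when $s=3$. In the same way, $Z_{1,1}\ne\emptyset$ makes them constant on $R$.

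Hence, on all points of $B_{n,k}$ with $x_i\ne x_j$, the form $L$ is a linear combination of $u-1$, $w$ and the $z_l$, $l\in T$. This affine polynomial in $z$ vanishes on $Z_{1,0}$, so it is zero. Thus $f=f'$ in $V$.

The same argument applies to $R$, so $f\in V_0$. By (∗), $f$ is a multiple of $h$ plus a multilinear polynomial in $z$ of degree at most 2. The latter vanishes on $Z_{0,0}$, so it is zero.

**Necessity.** Let $\varphi\neq0$ be multilinear of degree at most $2-a-c$ and vanish on $Z_{a,c}$. If $a=c=0$, then $\varphi$ vanishes on the roots, and it is not a multiple of $h$ by (∗).

Otherwise multiply $\varphi$ by $a$ factors $x_i-x_j$ with indices in $S$ and by $c$ such factors with indices in $R$, all indices being distinct. The product $f$ vanishes on the roots. A transposition that fixes $h$ changes the sign of $f$, so it suffices to show that $f\ne0$ in $V$. This is clear if $a+c=2$.

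If $(a,c)=(1,0)$, write $\varphi$ on $B_{n,k}$ as a linear form $\sum\pi_lx_l$ with a constant coefficient $\pi$ on $S$. This form is non-zero by (∗). For $l\ne i,j$, the coefficient of $x_ix_l$ in the expansion of $f$ in the basis of $V$ is $\pi_l+\pi/(k-1)$. If all these vanished, an index $l\in S-\{i,j\}$ would give $\pi=0$, and then every $\pi_l$ would be zero. The case $(0,1)$ is symmetric. ∎

Since $Z_{a,c}\supseteq Z_{a+c,a+c}$, we obtain the following.

**Consequence.3.1.** *If $Z_{m,m}$ is $(2-m)$-determining for $m=0,1,2$, then $bh^{b,\theta}$ induces a facet.*

## 4. Some facet families of $QP_{n,k}$.

### 4.1. The hypermetric family for $k\le|R|$.

Consider (1), with $T=\{1,\dots,t\}$ and $\alpha_1\le\dots\le\alpha_t$. The conditions of [9, Proposition 4.4.1] imply $r,s\ge3$ and $k\le r$, so that result is contained in the next one.

**Proposition.4.1.1.** *Let $r,s\ge3$ and $k\le r$. Inequality (1) induces a facet of $QP_{n,k}$ if and only if*
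$$\alpha_{t-1}+\alpha_t\le\min(s,k-2)\quad\text{when }t\ge2,\qquad\quad \alpha_1\le\min(s-2,\,k-2,\,r-3)\quad\text{when }t=1.$$

**Proof.** Here $u=z_0+\sum\alpha_iz_i$ and $w=k-z_0-\sum(\alpha_i+1)z_i$. We identify $z$ with its support.

The bounds $u\ge0$ and $w\le r$ always hold, so $Z_{0,0}$ is closed under taking subsets. It is therefore 2-determining if and only if it contains all pairs. For $t\ge2$ this is the stated condition, and for $t=1$ it reads $\alpha_1\le\min(s-1,k-2)$. Assume that it holds.

Then $Z_{1,0}$ and $Z_{0,1}$ contain all singletons. Each of them is 1-determining if and only if it contains one more point.

- $Z_{1,0}$ does not contain $\emptyset$, and the best remaining candidate is $\{0,1\}$. The condition is $\alpha_1\le s-2$.
- If $k=r$, the same reasoning for $Z_{0,1}$ gives $\alpha_1\le r-3$. If $k<r$, then $\emptyset\in Z_{0,1}$, and $\alpha_1\le r-3$ already holds.

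For $t\ge2$ both conditions follow from $2\alpha_1\le\min(s,k-2)$.

Under these conditions the remaining sets are non-empty. The set $Z_{1,1}$ contains $\{0\}$. For $s\ge4$, the set $Z_{2,0}$ contains $\{1\}$ if $\alpha_1\ge2$, and $\{0,1\}$ otherwise. The set $Z_{0,2}$ contains $\{0\}$ if $k<r$, and $\{1\}$ otherwise. Theorem.3.1 concludes. ∎

### 4.2. The family with three weights.

The *type* of a root $x$ is the triple $(x(S),x(R),x(T))$.

**Proposition.4.2.1.** *Let $r,s\ge3$ and $t\ge2$, and let all weights on $T$ equal $\beta\ge2$. For every $k$ and $\theta$, the inequality $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ if and only if its roots have at least five types.*

**Proof.** The types correspond to the values of $\nu=z_0+2z(T)$ on $Z_{0,0}$. When $\nu$ increases by one, $(u,w)$ changes alternately by $(1,-1)$ and $(\beta-2,1-\beta)$. So these values are consecutive.

**Necessity.** With at most four types, some non-zero combination of $1$, $z_0$, $z(T)$, $z_0z(T)$ and $\binom{z(T)}2$ vanishes on $Z_{0,0}$.

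**Sufficiency.** Any $g+1$ consecutive layers of $\{0,1\}^T$ form a $g$-determining set, because each coefficient of highest degree is an alternating sum over a subcube inside these layers. By Lemma.2.1 with $J'=\{0\}$, any $2g+1$ consecutive values of $\nu$ give a $g$-determining set.

Take five consecutive values occurring in $Z_{0,0}$. As $w$ is strictly monotone, the middle three occur in $Z_{0,1}$ and the middle one in $Z_{0,2}$. The middle one also occurs in $Z_{1,1}$, because $u$ increases over any two steps.

If $\beta\ge3$, then $u$ is strictly monotone, and $Z_{1,0}$ and $Z_{2,0}$ are handled in the same way. If $\beta=2$, then $u$ takes three consecutive values, each at most twice. At most one of them is $0$ or $s$, so three consecutive values of $\nu$ occur in $Z_{1,0}$. If $s\ge4$, one of the three values of $u$ lies in $[2,s-2]$. ∎

**Remark.4.2.1.** The cut inequality is the case $\beta=2$, $\theta=k$. There $w=k-\nu$ and $u=\lceil\nu/2\rceil$, so the criterion becomes
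$$\min(k,2s,2t+1)\ge4+\max(0,k-r).$$
For the sizes considered here, this is [9, Proposition 4.2.1] with the names $S$ and $T$ exchanged.

### 4.3. Arbitrary weights containing a ladder.

Consider $\ell\ge4$ disjoint pairs of indices $(p_j,q_j)$, called *rungs*. Put $d_j=b_{q_j}-b_{p_j}$, the *length* of rung $j$, and $C_j=d_1+\dots+d_j$. The rungs form a *ladder* if
$$\begin{cases}
b_{p_i}<b_{q_j}\quad\text{for all }i,j, & [C1]\\
1=d_1\le d_2\le\dots\le d_\ell, & [C2]\\
d_{j-2}+d_{j-1}+d_j\le 2+C_{j-3}\quad\text{for }4\le j\le\ell. & [C3]
\end{cases}$$
A $k$-set *carries* the ladder if it contains every $p_j$ and no $q_j$.

Condition [C3] strengthens Brown's condition for complete sequences [4]. It forces $d_1=\dots=d_4=1$. Its slack changes by $2d_{j-3}-d_j$ from index $j-1$ to index $j$. So, after four ones, it is enough that $d_j\le2d_{j-3}$, as in
$$1,1,1,1,2,2,2,4,4,4,8,8,8,\dots$$

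**Theorem.4.3.1.** *Let $b_1\le\dots\le b_n$, $G=\{1,\dots,k\}$ and $e=\theta-b(G)$. Suppose that $G$ carries a ladder with $e\le1+C_{\ell-2}$. Then $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ if and only if*
$$e\ \ge\ \mu:=\max\{\,b_n+b_{n-1}-b_k-b_{k-1},\ \ b_n-b_1,\ \ b_{k+1}+b_{k+2}-b_1-b_2\,\}.$$

Nothing is assumed about the weights outside the ladder, and a ladder that grows as in the example needs only $O(\log e)$ rungs. Reflection gives the corresponding statement for the $k$ heaviest indices.

We prepare the proof with an arbitrary $k$-set $X$ carrying a ladder, and $e=\theta-b(X)$. Translate so that $b_{p_1}=0$. Then $b_{p_j}\le0$ and $b_{q_j}\ge1$ for all $j$. Let $\lambda\ge4$ be the number of rungs of length 1. Choose $S$ and $R$ as in section 3, so that $S\cup R$ contains these rungs and avoids the others.

Complement $z_i$ for $i\in T\cap X$. Then (2) becomes $(u,w)=P_0+\sum z_iv_i$, where
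$$P_0=(|S\cap X|-e,\ |R\cap X|+e),\qquad v_0=(1,-1),$$
$$v_i=(b_i-1,-b_i)\ \ (i\in T-X),\qquad v_i=(1-b_i,b_i)\ \ (i\in T\cap X).$$

Fix $m\in\{0,1,2\}$. For $P=(u,w)\in\mathbb Z^2$ put
$$\eta(P)=\min(w,s-u)-m,\qquad \omega(P)=\min(u,r-w)-m.$$
The set $Z_{m,m}$ is defined by $\eta\ge0$ and $\omega\ge0$. The sum of these two functions is
$$\Lambda(P)=\min(r,\ s,\ u+w,\ r+s-u-w)-2m.$$
From the expression of $P_0$,
$$\eta(P_0)\ge e-m,\qquad \omega(P_0)\ge\lambda-e-m,\qquad \Lambda(P_0)\ge\lambda-2m. \tag{3}$$

We shall use three observations.

- Adding any $v_i$ changes $u+w$, and hence $\Lambda$, by at most 1.
- For $j>\lambda$, both vectors of rung $j$ lie in $[0,d_j]\times[-d_j,0]$. Adding one of them does not lower $\omega$, and lowers $\eta$ by at most $d_j$.
- Their sum is $(d_j,-d_j)$. Adding both raises $\omega$ by $d_j$, lowers $\eta$ by $d_j$, and preserves $\Lambda$.

For $\lambda\le j\le\ell$, let $F_j$ consist of $0$ and the indices of the rungs $\lambda+1,\dots,j$.

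**Lemma.4.3.1.** *Let $\lambda\le j\le\ell$ and $g\in\{0,1,2\}$. Let $P\in\mathbb Z^2$ satisfy*

- (a) $\Lambda(P)\ge\lambda-4+2g$,
- (b) $\eta(P+v(I))\ge0$ *for all* $I\subseteq F_j$ *with* $|I|\le g$,
- (c) $\omega(P)\ge\lambda-1-C_{j-g}$.

*Then the set of $z\in\{0,1\}^{F_j}$ for which $\eta$ and $\omega$ are non-negative at $P+\sum z_iv_i$ is $g$-determining.*

**Proof.** We use induction on $j$. For $j=\lambda$ the only coordinate is $z_0$, and (c) gives $\omega(P)\ge g-1$. If $g\ge1$, both values of $z_0$ belong to the set, by (b). If $g=0$, take $z_0=0$ when $\omega(P)\ge0$. Otherwise $\omega(P)=-1$, so (a) gives $\eta(P)\ge1$, and we take $z_0=1$.

For $j>\lambda$ we apply Lemma.2.1 with $J'=\{p_j,q_j\}$. For each $I\subseteq J'$ with $|I|\le g$, we check (a), (b), (c) for the corresponding fibre, with parameters $j-1$ and $g-|I|$.

*Case 1: $\omega(P)\ge\lambda-1-C_{j-1-g}$.* Take $y=(0,0)$, so that the fibres start at $P+v(I)$. Condition (a) holds because $\Lambda$ drops by at most $|I|$. Condition (b) is inherited. Condition (c) holds because $\omega$ does not drop.

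*Case 2: $\omega(P)\le\lambda-2-C_{j-1-g}$.* By (a),
$$\eta(P)\ \ge\ C_{j-1-g}+2g-2\ \ge\ d_{j-g}+\dots+d_j.$$
For $g=2$ the second inequality is [C3]. Passing from $g$ to $g-1$ changes its slack by $2d_{j-g}-2\ge0$, so it also holds for $g=1,0$.

Take $y=(1,1)$, so that the fibres start at $P'=P+v(J'-I)$. We have $\Lambda(P')\ge\Lambda(P)-|I|$, which gives (a).

Next, $\eta(P')\ge d_{j-g}+\dots+d_{j-1}$. A subset of $F_{j-1}$ of size at most $g$ meets at most $g$ rungs, if the index 0 is counted as rung $\lambda$. Its vectors therefore lower $\eta$ by at most this sum. This gives (b).

If $I\neq\emptyset$, condition (c) follows from $\omega(P')\ge\omega(P)$ and $j-1-(g-|I|)\ge j-g$. If $I=\emptyset$, it follows from $\omega(P')=\omega(P)+d_j$ and $C_{j-g}-d_j\le C_{j-1-g}$. ∎

**Proof of Theorem.4.3.1: sufficiency.** Take $X=G$. Let $S$ and $R$ consist of all indices of weight 0 and 1 outside the rungs $j>\lambda$.

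Since $p_1\in G$ and $q_1\notin G$, all negative weights lie in $G$ and all weights above 1 lie outside $G$. Hence $b_i\le0$ on $T\cap G$ and $b_i\ge1$ on $T-G$. So every $v_i$ has a non-negative first coordinate and a non-positive second coordinate.

For any two indices there is a point $x\in B_{n,k}$ that differs from $G$ at both and has $bx\le\theta$. Indeed, if both are outside $G$, exchange them with $k-1$ and $k$. If both are in $G$, exchange them with $k+1$ and $k+2$. Otherwise exchange them with each other. In each case the weight rises by at most $\mu\le e$.

We claim that
$$\eta(P_0+v(I))\ge2-m-|I|\qquad\text{for }I\subseteq T\cup\{0\},\ |I|\le2. \tag{4}$$
As $v_0$ lowers $\eta$ by exactly 1, we may assume $I\subseteq T$. Write $P_0+v(I)=(u,w)$. Complete $I$ to a pair with indices from $\{q_1,q_2\}$, and take $x$ as above. Its coordinates $z$ are non-negative, including $z_0=\theta-bx$, and they equal 1 on $I$. By the signs of the $v_i$,
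$$w\ge x(R)\ge2-|I|.$$
Completing $I$ from $\{p_1,p_2\}$ instead gives a point with $u\le x(S)\le s-2+|I|$. This proves (4).

Now let $I\subseteq T-F_\ell$ with $g:=2-m-|I|\ge0$, and put $P=P_0+v(I)$. We check the hypotheses of Lemma.4.3.1 for $j=\ell$. By (3),
$$\Lambda(P)\ge\lambda-2m-|I|\ge\lambda-4+2g,$$
which is (a). Condition (b) follows from (4). For (c), use $C_{\ell-g}\ge C_{\ell-2}+2-g\ge C_{\ell-2}+m$ to get
$$\omega(P)\ge\lambda-e-m\ge\lambda-1-C_{\ell-2}-m\ge\lambda-1-C_{\ell-g}.$$
By Lemma.2.1 with $J'=T-F_\ell$, the set $Z_{m,m}$ is $(2-m)$-determining. Consequence.3.1 concludes.

**Necessity.** The three terms of $\mu$ are the minima of $bx-b(G)$ on $B_{n,k}$ under the respective conditions $x_{n-1}=x_n=1$, $(x_1,x_n)=(0,1)$ and $x_1=x_2=0$. By Lemma.3.1, each of these conditions is met by a root. Hence $e\ge\mu$. ∎

For $n=2k$, a single ladder can settle every threshold.

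**Corollary.4.3.1.** *Let $n=2k\ge8$ and $b_1\le\dots\le b_n$. Suppose that the numbers $d_j=b_{k+j}-b_{k+1-j}$, $1\le j\le k$, satisfy $d_1=1$ and [C3]. With $e$ and $\mu$ as above, $bh^{b,\theta}$ induces a facet if and only if $\mu\le e\le C_k+1-\mu$.*

**Proof.** The pairs $(k+1-j,k+j)$ form a ladder carried by $G$. The complement replaces $e$ by $C_k+1-e$, so we may assume $2e\le C_k+1$. By [C3], $C_k\le2C_{k-3}+2$. Hence $e\le1+C_{k-2}$, and the theorem applies. ∎

The theorem also extends the criterion of Proposition.4.1.1 beyond $k\le r$.

**Corollary.4.3.2.** *Consider (1) with $t\ge2$ and $\alpha_1\le\dots\le\alpha_t$, and put $\sigma=\min(k,s)$. Suppose that there are integers $4\le\lambda\le\min(r,r+s-k)$ and $0\le j\le\min(t,\sigma-\lambda)$ with the following property: the sequence of $\lambda$ ones followed by $\alpha_1+1,\dots,\alpha_j+1$ satisfies [C3] and $\sigma\le1+C_{\lambda+j-2}$. Then (1) induces a facet if and only if $\alpha_{t-1}+\alpha_t\le\min(s,k-2)$.*

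**Proof.** Sort the weights. The set $G$ contains $\sigma$ indices of weight 0 and misses $\min(r,r+s-k)$ indices of weight 1. So $e=\sigma$, and $G$ carries a ladder with the given lengths and all $p_i$ in $S$.

Since $\sigma+b_{k-1}+b_k=\min(k,s+2)$, the first term of $\mu$ is at most $e$ exactly under the stated condition. The second term is $\alpha_t+1$ and the third is at most 2, so both are then at most $\sigma$. ∎

For example, let $r\ge4$ and $7\le k\le s$, and let at least $\lfloor k/2\rfloor$ of the $\alpha_i$ equal 1. The corollary applies with $\lambda=4$ and $j=\lfloor k/2\rfloor$, whatever the other $\alpha_i$ are.

**Remark.4.3.1.** The constant 2 in [C3] cannot be replaced by 3. In section 4.2 take $k=s=3\beta$, $r=3\beta-3$, $t=3$ and $\theta=3\beta-1$. Pairing $S$ with $R\cup T$ satisfies the weakened condition, and $\mu=2\beta\le e\le1+C_{\ell-2}$. But every root has $w\in\{\beta-2,\beta-1,2\beta-2,2\beta-1\}$. There are only four types, so the inequality does not induce a facet.

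When the ladder is carried by another set than $G$, we still have a sufficient condition.

**Proposition.4.3.1.** *Let a $k$-set $X$ carry a ladder, with $b_{p_1}=0$. Let $\Delta\ge d_\ell$ be such that all weights outside the ladder lie in $[1-\Delta,\Delta]$. Suppose that*
$$2\Delta\le\theta-b(X)\le1+C_{\ell-2}-2\Delta.$$
*Then, with $S\cup R$ formed by the rungs of length 1, the set $Z_{m,m}$ is $(2-m)$-determining for $m=0,1,2$. In particular $bh^{b,\theta}$ induces a facet.*

**Proof.** Each $v_i$ changes $\eta$ and $\omega$ by at most $\Delta$. Take $I$, $g$ and $P$ as at the end of the sufficiency proof above. Condition (a) holds as before. Condition (b) holds by (3), since $e-m-(2-m)\Delta\ge0$. Finally,
$$\omega(P)\ge\lambda-e-m-2\Delta\ge\lambda-1-C_{\ell-2}-m,$$
which gives (c). Apply Lemma.4.3.1 and Lemma.2.1. ∎

## 5. Complexity of the facet property.

We now allow all weights and thresholds. The upper bound rests on the standard dynamic program for counting subset sums.

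**Proposition.5.1.** *Whether $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ can be decided in time polynomial in the input length and in $\max b_i-\min b_i$. For the family (1) it can be decided in polynomial time.*

**Proof.** Let $A$ be the matrix whose rows are the vectors $(x_ix_j)_{i<j}$ of the roots. By section 2, we have a facet if and only if $A$, or equivalently $A^{\mathsf T}A$, has rank $\binom n2-1$.

An entry of $A^{\mathsf T}A$ counts the roots containing a given set $I$ of at most four indices. Translate so that $\min b_i=0$. This count is the sum of the coefficients of $\xi^k\zeta^{\theta-1}$ and $\xi^k\zeta^\theta$ in
$$\prod_{i\in I}\xi\zeta^{b_i}\prod_{i\notin I}(1+\xi\zeta^{b_i}).$$
All coefficients are at most $2^n$, and powers of $\zeta$ above $\theta$ can be discarded. So the matrix and its rank are computed in time polynomial in the input length and $\theta$. There is no root unless $0\le\theta\le k\max b_i+1$. In (1) we have $\theta=k$. ∎

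**Theorem.5.1.** *With the weights and threshold written in binary, deciding whether $bh^{b,\theta}$ induces a facet of $QP_{n,k}$ is NP-complete, even for $n=2k$.*

**Proof.** A certificate consists of one non-root and of $\binom n2-1$ roots giving affinely independent vertices. So the problem is in NP.

We reduce from SUBSET SUM, which is NP-complete [10]: given positive integers $a_1,\dots,a_M\le\tau$, is $\tau$ the sum of some of them?

Let $W$ be the least power of 2 greater than $2\tau$. Let $d_1,\dots,d_\ell$ consist of four ones, three copies of each of $2,4,\dots,W/2$, and five copies of $W$. This sequence satisfies [C2] and [C3], and $C_{\ell-2}=6W-2$. Put $Y=(\ell+2)W$, and create

- a ladder with $b_{p_j}=W$ and $b_{q_j}=W+d_j$;
- $M$ indices of weights $2a_1,\dots,2a_M$;
- $\ell+2$ padding indices of weight $W$;
- two indices $i^*,j^*$ of weight $Y$.

Let $k$ be the number of these indices. Add $k$ *null* indices of weight 0, and set $\theta=2Y+2\tau$. The construction takes polynomial time.

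Suppose that $bh^{b,\theta}$ induces a facet. By Lemma.3.1, applied after translation, some root contains $i^*$ and $j^*$. Its other indices have total weight $2\tau$ or $2\tau-1$, which is less than $W$. So their non-zero weights are among the $2a_i$. By parity they give a solution.

Conversely, suppose that there is a solution. Let $S\cup R$ be formed by the rungs of length 1, after translation by $-W$. A fibre of $Z_{m,m}$ over $(x_{i^*},x_{j^*})$ is the set $Z_{m,m}$ of the inequality obtained by fixing these two variables.

For the values $(1,0)$ and $(0,1)$, let $X$ consist of the $p_j$, completed by null indices to size $k-1$. For $(0,0)$, let $X$ consist of the $p_j$ and the padding indices, completed by null indices to size $k$. In all three cases the remaining threshold exceeds $b(X)$ by $e=2W+2\tau$.

The remaining translated weights outside the ladder lie in $[-W,0]$. With $\Delta=W+1$ we have
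$$2\Delta\le e\le3W-2\le4W-3=1+C_{\ell-2}-2\Delta.$$
By Proposition.4.3.1, these three fibres are $(2-m)$-determining.

Lemma.2.1 with $y=(0,0)$ needs the fibre over $(1,1)$ only for $m=0$, and then only requires it to be non-empty. The solution, together with $i^*$, $j^*$ and enough null indices, is a root in this fibre. By Consequence.3.1, the inequality induces a facet. ∎

## 6. Connection with some related polytopes.

Let $b\in\mathbb Z^n$ have at least three non-zero entries. For $QP_n$, roots are taken in the whole cube. We use two facts.

1. Append $n$ zero weights to $b$. If the resulting inequality induces a facet of $QP_{2n,n}$, then $bh^{b,\theta}$ induces a facet of $QP_n$. Indeed, a qpBf in the first $n$ variables vanishing on the roots is a multiple of $h$ on $B_{2n,n}$, and this set projects onto $\{0,1\}^n$. This is the projection argument of [9, section 5.1].
2. If $bh^{b,\theta}$ induces a facet of $QP_n$, then every pair of variables takes all four values on its roots. Indeed, $h$ has at least three non-zero coefficients on products $x_ix_j$, so it is not proportional to a function of two variables.

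### 6.1. The Boolean quadric polytope.

**Corollary.6.1.** *Let $n\ge4$, and let $1=b_1\le\dots\le b_n$ satisfy $b_{j-2}+b_{j-1}+b_j\le2+b_1+\dots+b_{j-3}$ for $4\le j\le n$. Then $bh^{b,\theta}$ induces a facet of $QP_n$ if and only if*
$$b_{n-1}+b_n\le\theta\le1+b_1+\dots+b_{n-2}.$$

**Proof.** Sufficiency follows from fact 1 and Corollary.4.3.1, where $d_j=b_j$ and $\mu=b_{n-1}+b_n$. Necessity follows from fact 2 applied to $(x_{n-1},x_n)$. ∎

### 6.2. The cut cone.

A hypermetric inequality of the cut cone has the form $\sum_{0\le i<j\le n}c_ic_j\delta_{ij}\le0$, with integers $c_i$ of sum 1. The covariance map
$$\delta_{0i}=x_i,\qquad \delta_{ij}=x_i+x_j-2y_{ij}$$
is a linear bijection from $QP_n$ to the cut polytope on $n+1$ nodes [7]. It identifies this inequality with $bh^{b,1}$ for $b=(c_1,\dots,c_n)$. The facets of the cut cone correspond to the facets of the cut polytope through the origin.

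**Corollary.6.2.** *With coefficients written in binary, it is NP-complete to decide whether a Boros–Hammer inequality induces a facet of $QP_n$, and whether a hypermetric inequality induces a facet of the cut cone.*

**Proof.** Membership in NP is as before. Delete the null indices from the construction of Theorem.5.1. By facts 1 and 2, the resulting inequality induces a facet of $QP_k$ if and only if the SUBSET SUM instance has a solution.

One root is always available. Take $i^*$ and one index from each rung, choosing $q_j$ in two rungs of length $W$ and in rungs giving the binary expansion of $2\tau$, and $p_j$ elsewhere. Complementing the variables that equal 1 in this root is an affine symmetry of $QP_k$. It makes the origin a root, so the threshold becomes 0 or 1. After a reflection if needed, the threshold is 1, and the inequality is hypermetric. ∎

## 7. Conclusion.

When the $k$ lightest indices carry a ladder that reaches the threshold, three explicit inequalities decide whether a Boros–Hammer inequality induces a facet of $QP_{n,k}$. For the hypermetric family of [9], the sufficient conditions have been replaced by exact ones, and every member can be tested in polynomial time. The closed forms do not cover all weights, and they leave out some cases with very small sets $S$, $R$ or $T$. These cases are decided by the pseudo-polynomial test. By Theorem.5.1, some restriction on the weights is unavoidable in any polynomial criterion, unless P = NP.
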